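# The Actuation Complexity of Gray-Box Feedback Optimization Above the Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization with an approximate sensitivity reduces the gradient of a nonconvex steady-state objective to a floor of order $\sigma$, the sensitivity error times the Lipschitz constant of the cost in the output. For a target gradient norm $\epsilon$ well above this floor, the known guarantee is $O(N)$ actuations, where $N=L\Delta/\epsilon^2$, $L$ is the smoothness constant, and $\Delta$ is the initial gap. We determine how far this count can be reduced when the model is fixed in advance, its sensitivity error is uniformly bounded, measurements are exact, and computation is unrestricted. For every fixed ratio $\sigma/\epsilon\le1/40$ and all large $N$, the optimal count is $N^{\Theta(\sigma^2/\epsilon^2)}$, provided the plant has at least a constant times $\log^2N$ inputs and outputs. The upper bound is attained by a deterministic controller and holds in every dimension. The lower bound applies to all randomized controllers, even if each actuation also reveals the exact local sensitivity.

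## I. Introduction

Optimizing the steady state of a physical plant requires experiments. Each one applies an input, waits for transients to decay, and records an output. When experiments are slow or costly, their number is the natural measure of efficiency. A first-principles model should reduce this number, and it is useful to know the largest reduction that a model of a given quality permits.

### A. Related Work

Feedback optimization closes the loop between a plant and an optimization algorithm. Its robustness to an inexact sensitivity is studied in [2]. He, Bolognani, Muehlebach, and Dörfler [1] compare model-based, model-free, and gray-box controllers on nonconvex problems. With a bounded sensitivity error, their model-based controller has average squared gradient norm at most $16L\Delta/T+3\sigma^2$ after $T$ actuations. Their gray-box controller removes the floor at the rate $O(p/T^{1/3})$, where $p$ is the number of inputs. They give no lower bounds.

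A second line of work optimizes a corrected model between experiments. Examples are bias updating in process control [3] and retraining in performative prediction [4]. The error envelope in our Lemma 1 is used in [5] for regret minimization. Nonconvex performative prediction has gradient rates with a floor [6], and gray-box optimization with parametric models is treated in [7].

The closest lower bounds concern algorithms that have only local information. Finding a stationary point takes $\Omega(N)$ gradient queries [8], already in dimension seven [9]. In high dimension it takes $\Omega(pN)$ exact function values [10]. Biased derivative oracles are treated in [11]. These results do not give the algorithm an accurate global model.

### B. Motivation

Case 1 of [1, Sec. III-B] is motivated by a sensitivity that comes from prior knowledge and stays fixed. If such a model is uniformly accurate, one measurement predicts the objective far from the current input. Gradient controllers do not use this prediction.

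The prediction does not remove the need for feedback. The cost may depend nonlinearly on the output, so a small error in the predicted output can change the predicted gradient completely. We ask how many measurements remain necessary.

### C. Contributions

Let $K=\sigma/\epsilon$. Our results assume a fixed model with uniformly bounded sensitivity error, exact measurements, and unrestricted computation.

- For $K\le1$, we construct plants with $O(\log^2N)$ inputs and outputs on which every randomized controller needs $N^{\Omega(K^2)}$ actuations for large $N$. A small fixed relative error therefore rules out logarithmic actuation counts.
- For $K\le1/40$, we design a controller that uses $O(K^{-5})\,N^{O(K^2)}$ actuations in every dimension. A simpler controller already reduces $O(N)$ to $O(\sqrt N)$ for each fixed $K<1/4$.
- For $N^{-c}\le K\le1/40$, where $c>0$ is universal, we determine the optimal count up to a constant power, under the dimension requirement of the lower bound.

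Section II formulates the problem, and Section III presents the controllers. Section IV states and compares the bounds. Section V constructs the hard plants, and Section VI concludes. Proofs are in the appendix.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

As in [1], consider
$$\min_{u\in\mathbb R^p,\ y\in\mathbb R^q}\ \Phi(u,y)\quad\text{s.t.}\quad y=h(u,d),$$
where the disturbance $d$ is fixed and unknown. The reduced objective is $f(u)=\Phi(u,h(u,d))$. A model $\hat h:\mathbb R^p\to\mathbb R^q$ is known. A constant sensitivity estimate $\hat H$ corresponds to $\hat h(u)=\hat H^\top u$.

**Assumption 1.** The maps $h(\cdot,d)$ and $\hat h$ are differentiable, and $\|\nabla_uh(u,d)-\nabla\hat h(u)\|\le\bar\epsilon$ in spectral norm for all $u$.

**Assumption 2.** The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 3.** The cost $\Phi$ is continuously differentiable and $M_\Phi$-Lipschitz in $y$.

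Assumption 1 is the uniform version of the bounded-error condition in [1], which is imposed only along the trajectory. Our upper bounds need this uniformity. They do not need the Lipschitz continuity of $f$ assumed in [1], although our hard plants have it.

For a target $\epsilon>0$, define
$$\sigma=M_\Phi\bar\epsilon,\qquad K=\sigma/\epsilon,\qquad N=L\Delta/\epsilon^2 .$$
We assume $\sigma>0$ and $N\ge2$.

An *actuation* applies any input $u$ and returns $h(u,d)$ exactly. A controller knows $\Phi$, $\hat h$, and the constants above. It may randomize and compute without restriction, and it finally returns a point $w$. It succeeds if $\|\nabla f(w)\|\le\epsilon$.

Let $T^*$ be the least $T$ with the following property. For every $\Phi$ and $\hat h$, some controller uses at most $T$ actuations and succeeds with probability at least $1/2$ on every plant satisfying Assumptions 1–3.

Logarithms are natural. The symbols $c$ and $C$ denote positive universal constants whose values may change.

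### B. Preliminaries on Corrected Models

After actuating $x$, the controller knows the corrected objective
$$f_x(u)=\Phi\big(u,\ h(x,d)+\hat h(u)-\hat h(x)\big).$$
Since $h(\cdot,d)-\hat h$ is $\bar\epsilon$-Lipschitz, Assumption 3 gives the following bound.

**Lemma 1.** *For all $x$ and $u$, $|f_x(u)-f(u)|\le\sigma\|u-x\|$.*

**Remark 1.** Suppose $\Phi(u,y)=\Phi_1(u)+b^\top y$ and $K<1/2$. Then $\Phi(u,\hat h(u))+(\epsilon-\sigma)\|u\|$ has a minimizer, and that point succeeds without any actuation. Our lower bound therefore depends on how the cost uses the output. It does not arise for a known objective with a small additive error.

## III. Design of the Controllers

Both controllers start at $x_0=0$ and run $m$ stages. Stage $j$ starts at $x_{j-1}$, uses the tolerance $\delta_j=\Delta B^{-j}$, and ends at a point $x_j$. The returned point is $x_m$.

### A. Bias-Update Controller

Choose an integer $m\ge1$ with $2mK<1$, and set
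$$B=\Big(\frac{8N}{(1-2mK)^2}\Big)^{1/m},\qquad \tau=\frac{\epsilon-2m\sigma}{2m},\qquad \Lambda_j=j(2\sigma+\tau).$$
In stage $j$, the controller repeatedly actuates its current point $x$ and moves to
$$x^+\in\arg\min_u\ \{f_x(u)+(\Lambda_j-\sigma)\|u-x\|\}.\tag{1}$$
The stage ends after the first move with $2\sigma\|x^+-x\|\le\delta_j$.

This rule combines bias updating [3] with the penalty in Ekeland's principle [12]. Each stage adds at least $2\sigma$ to the final gradient bound, so only $O(1/K)$ stages are available.

### B. Line-Probing Controller

The second controller makes the errors of different stages nearly orthogonal, which allows order $1/K^2$ stages. For $K\le1/40$, set
$$m=\Big\lfloor\frac1{1600K^2}\Big\rfloor,\qquad B=\max\{(32N)^{1/m},\,2/K\},\qquad\lambda_j=\frac{8\sigma^2}{\delta_j}.$$
The controller maintains a quadratic penalty, starting from $\psi_0=0$. In stage $j$, let $e_j$ be a unit vector parallel to $\nabla\psi_{j-1}(x_{j-1})$, chosen arbitrarily if this gradient vanishes. Define
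$$A_j=\lambda_j\big(I-(1-K^2)e_je_j^\top\big),\qquad Q_j(w)=\tfrac12w^\top A_jw .$$
Starting from $x=x_{j-1}$, repeat the following round.

1. Actuate $z_i=x+\frac{i\delta_j}{4\sigma}e_j$ for all integers $|i|\le\lceil2\sqrt B/K\rceil$.
2. Form $U(u)=\min_i\{f_{z_i}(u)+\sigma\|u-z_i\|\}$. Let $x^+$ minimize $U+\psi_{j-1}$ over the ellipsoid $Q_j(u-x)\le\delta_{j-1}$.
3. If $(U+\psi_{j-1})(x^+)\le(f+\psi_{j-1})(x)-\delta_j/2$, move to $x^+$. Otherwise, end the stage with $x_j=x$ and $\psi_j=\psi_{j-1}+2Q_j(\cdot-x_j)$.

Accumulating quadratic penalties is the device of the Borwein–Preiss principle [13] and of recursive regularization [14]. Searching along an accumulated gradient to obtain orthogonality goes back to Nemirovski and Yudin [15]. Here the search permits a weak penalty along $e_j$.

## IV. Performance Analysis and Comparison

### A. Performance Certificates

**Theorem 1.** *Let Assumptions 1–3 hold and $2mK<1$. In every dimension, the bias-update controller succeeds after at most*
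$$m+\frac{4m^2K}{1-2mK}\Big(\frac{8N}{(1-2mK)^2}\Big)^{1/m}$$
*actuations.*

The best exponent in Theorem 1 is of order $K$. Line probing reduces it to order $K^2$.

**Theorem 2.** *Let Assumptions 1–3 hold and $K\le1/40$. In every dimension, the line-probing controller succeeds after at most $K^{-5}(32N)^{4800K^2}$ actuations.*

### B. Fundamental Limits

The quadratic dependence of the exponent is optimal.

**Theorem 3.** *If $K\le1$ and $p,q\ge C\log^2N$, then*
$$T^*+1\ \ge\ c\,\max\Big\{N^{cK^2},\ \frac{\log N}{\log(2/K)}\Big\}.$$
*The bound holds for any prescribed constant sensitivity estimate $\hat H$, with reduced objectives that are $C\epsilon$-Lipschitz. It remains valid if each actuation also returns $\nabla_uh(u,d)$.*

For fixed $K\le1/40$ and sufficiently large $N$, Theorems 2 and 3 give $T^*=N^{\Theta(K^2)}$ in these dimensions. The next result lets $K$ vary with $N$.

**Corollary 1.** *If $N^{-c}\le K\le1/40$ and $p,q\ge C\log^2N$, then*
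$$\log T^*=\Theta\Big(K^2\log N+\log\frac{\log N}{\log(1/K)}\Big).$$

We can also fix the budget and ask for the best accuracy.

**Corollary 2.** *Let $W=L\Delta/\sigma^2\ge C$, $p,q\ge C\log^2W$, and $(\log W)^C\le T\le W^c$. The infimum $\epsilon_T$ of the targets attainable with $T$ actuations satisfies*
$$\epsilon_T^2=\Theta\Big(\sigma^2\,\frac{\log W}{\log T}\Big).$$

### C. Comparison with Existing Controllers

The guarantees in [1] bound an average of squared gradient norms. Returning a random iterate and applying Markov's inequality converts them to our criterion.

**Table I.** Actuation counts for fixed $K\le1/40$ and large $N$. The first two rows hold the other problem constants fixed.

| Controller | Actuations |
|---|---|
| Gray-box [1], bounded error | $O(p^3/\epsilon^6)$ |
| Model-free [1] | $O(p^3/\epsilon^3)$ |
| Model-based [1] | $O(N)$ |
| Bias-update (Theorem 1) | $N^{O(K)}$ |
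| Line-probing (Theorem 2) | $N^{O(K^2)}$ |
| Every controller, if $p,q\ge C\log^2N$ (Theorem 3) | $N^{\Omega(K^2)}$ |

In the notation of Corollary 2, the model-based bound of [1] is $O(\sigma^2(1+W/T))$. In the stated range, the factor $W/T$ can be replaced by $\log W/\log T$, and by nothing of smaller order.

The improvement has a computational price. Our controllers globally minimize known, possibly nonconvex functions, whereas those of [1] take inexpensive gradient steps. The gray-box and model-free controllers of [1] also converge below the floor, a regime that we do not study.

## V. Construction of Hard Plants

We first build a search problem whose gradient norm stays between two universal constants until the search is complete. We then add $m$ independent copies at widely separated length scales. Their gradients add in quadrature, giving a norm of at least $\sqrt m$. A suitable output keeps the model error bounded independently of $m$, so that $K$ is of order $1/\sqrt m$.

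Revealing one hidden vector at a time follows the zero-chain method [8]. Gates around hidden centers, and nested chains under a Lipschitz budget, also appear in [10].

### A. Trees of Gates

Let $\mathcal A\subset\mathbb R^\nu$ consist of $J$ unit vectors with pairwise inner products at most $1/4$. Random sign vectors and Hoeffding's inequality show that $\nu=\lceil64\log J\rceil$ suffices. We call the elements of $\mathcal A$ *keys*.

A *register* is a block $z\in\mathbb R^\nu$ of input coordinates with an assigned radius $R\ge1$. For a key $a$, write $\rho=\|z/R-a\|$. The input *hits* $a$ if $\rho\le0.6$. Distinct keys are more than $1.2$ apart, so a register hits at most one element of $\mathcal A$.

Fix a smooth function $\vartheta:[0,\infty)\to[0,\pi/2]$ that vanishes outside $(0.1,0.5)$, equals $\pi/2$ on $[0.2,0.4]$, and satisfies $|\vartheta'|\le20$. Define the smooth functions
$$\alpha=\mathbf 1_{\{\rho\ge0.3\}}\cos\vartheta,\qquad\beta=\mathbf 1_{\{\rho<0.3\}}\cos\vartheta,\qquad\gamma(\rho)=\int_\rho^\infty\sin\vartheta(t)\,dt .$$
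Also fix a smooth $\chi$ that is constant near zero, vanishes on $[4,\infty)$, and satisfies $-1\le\chi'\le0$, with $\chi'=-1$ on $[0.4,3]$.

Consider a full binary tree with $n$ internal vertices, called *gates*. Number the leaves and gates from left to right, in the order leaf 1, gate 1, leaf 2, …, gate $n$, leaf $n+1$. Gate $j$ has a key $a_j$ and a register of radius $R_j$, which define $\rho_j$. Gates may share a register. The tree is *admissible* if:

- the radius decreases by a factor of at least 10 from each gate to each child gate;
- for $j\le n$, the parent of leaf $j$ has radius at least $R_j/100$.

Leaf $j\le n$ has the value $R_j\chi(\rho_j)$, and leaf $n+1$ has the value zero. If the left and right children of gate $j$ have values $X$ and $Y$, the gate has the value
$$\alpha(\rho_j)X+\beta(\rho_j)Y+8001R_j\gamma(\rho_j).\tag{2}$$
Let $V(x)$ be the value of the root, where $x$ collects all registers. Let $\mathcal B$ be the product of the balls $\|z\|\le1.5R$ over the registers. Define
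$$\Omega(x)=\min_{x'}\{\operatorname{dist}(x',\mathcal B)+\|x-x'\|^2\},\qquad F=\Omega-V .$$
The function $\Omega$ does not depend on the keys.

**Lemma 2.** *For an admissible tree with root radius $R$, we have $0\le V\le4000R$. Both $V$ and $F$ are $C$-Lipschitz and $C$-smooth. If $x$ does not hit $a_n$, then $\|\nabla F(x)\|\ge1$.*

### B. A Balanced Tree and Its Output

Define trees $\mathcal T_l$ recursively. The tree $\mathcal T_0$ is a leaf. For odd $l$, the root has two copies of $\mathcal T_{l-1}$ as subtrees. For even $l\ge2$, its left subtree is $\mathcal T_{l-1}$ and its right subtree is a leaf. All gates of height $l$ share one register of radius $10^l$.

The tree $\mathcal T_{2S}$ has $n=2^{S+1}-2$ gates. Leaf $j$ is the rightmost leaf in the left subtree of gate $j$, so its parent is at most two heights below that gate. Hence the tree is admissible.

We next define a vector $Z(x)$ that reports the keys in use. It has slots $0,\dots,2S$, each in $\mathbb R^\nu$. Fix smooth functions with values in $[0,1]$ such that:

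- $\alpha^+$ is zero on $[0,0.3]$ and one on $[0.4,\infty)$;
- $\beta^+$ is one on $[0,0.2]$ and zero on $[0.3,\infty)$;
- $\omega$ is one on $[0,0.5]$ and zero on $[0.6,\infty)$.

Let $[a]_l$ denote the vector with $a$ in slot $l$ and zeros elsewhere. Leaf $j\le n$ reports $[a_j]_0$, and leaf $n+1$ reports zero. A gate $j$ of height $l$ reports
$$\alpha^+(\rho_j)Z_{\rm left}+\beta^+(\rho_j)Z_{\rm right}+\omega(\rho_j)[a_j]_l .$$
Let $Z$ be the report of the root.

**Lemma 3.** *The map $Z$ is smooth and $C$-Lipschitz. If two key assignments give $V(x)\ne V'(x)$ at the same point, then $\|Z(x)-Z'(x)\|\ge1/2$.*

### C. Recovering a Common Cost

The cost must be known to the controller and independent of the keys. The next lemma supplies it through a smoothed McShane extension [16].

**Lemma 4.** *Let $(f_d,h_d)$ be a finite family of continuously differentiable, globally Lipschitz maps, with $f_d$ scalar. Suppose that, for some $M>0$, $f_d(u)\ne f_{d'}(u)$ implies*
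$$\|h_d(u)-h_{d'}(u)\|\ge\max\{1/2,\ |f_d(u)-f_{d'}(u)|/M\}.\tag{3}$$
*Then there is a continuously differentiable $\Phi$, $3M$-Lipschitz in $y$, such that $\Phi(u,h_d(u))=f_d(u)$ for all $u$ and $d$.*

## VI. Conclusion

With a fixed, uniformly accurate model, exact measurements, and unrestricted computation, nonconvex feedback optimization well above the error floor takes $N^{\Theta(\sigma^2/\epsilon^2)}$ actuations for large $N$. Polylogarithmic input and output dimensions suffice for the lower bound. The constants in the two exponents are far apart, and we have not determined the exact exponent as a function of $\sigma/\epsilon$. The effects of measurement noise and limited computation also remain open.

## References

[1] Z. He, S. Bolognani, M. Muehlebach, and F. Dörfler, "Gray-box nonlinear feedback optimization," arXiv:2404.04355, 2024.

[2] M. Colombino, J. W. Simpson-Porco, and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," *Proc. IEEE CDC*, 2019.

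[3] J. F. Forbes and T. E. Marlin, "Model accuracy for economic optimizing controllers: The bias update case," *Ind. Eng. Chem. Res.*, 1994.

[4] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *Proc. ICML*, 2020.

[5] M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner, "Regret minimization with performative feedback," *Proc. ICML*, 2022.

[6] Q. Li and H.-T. Wai, "Stochastic optimization schemes for performative prediction with nonconvex loss," *Proc. NeurIPS*, 2024.

[7] K. Baumgärtner, L. Simpson, and M. Diehl, "Gray-box optimization using optimism in the face of uncertainty," arXiv:2606.17726, 2026.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[9] H. Zhou, C. Liu, and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689, 2026.

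[10] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[11] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553, 2026.

[12] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

[13] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Trans. Amer. Math. Soc.*, 1987.

[14] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *Proc. NeurIPS*, 2018.

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

## Appendix

### A. Proof of Theorem 1

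We show by induction that
$$f(u)\ge f(x_j)-\Lambda_j\|u-x_j\|-\delta_j\quad\text{for all }u.\tag{4}$$
Assumption 2 gives the case $j=0$.

Consider stage $j$. By Lemma 1, the objective in (1) is at least $f(u)+(\Lambda_{j-1}+\tau)\|u-x\|$. It is therefore coercive, and a minimizer exists. Comparing with $u=x$ shows that a move of length $r$ decreases $f$ by at least $(\Lambda_{j-1}+\tau)r$.

Sum these decreases and apply (4) at index $j-1$. The total length of the moves in the stage is at most $\delta_{j-1}/\tau$. Every move except the last is longer than $\delta_j/(2\sigma)$. The stage thus uses at most $1+2\sigma B/\tau$ actuations, which gives the stated count.

For the last move, Lemma 1 and the optimality of $x^+$ give
$$\begin{aligned}
f(u)&\ge f_x(u)-\sigma\|u-x\|\\
&\ge f_x(x^+)+(\Lambda_j-\sigma)r-\Lambda_j\|u-x\|\\
&\ge f(x^+)-2\sigma r-\Lambda_j\|u-x^+\| .
\end{aligned}$$
Since $2\sigma r\le\delta_j$, this proves (4).

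Finally, apply (4) and smoothness along the negative gradient at $x_m$. For all $t\ge0$, we have $t(\|\nabla f(x_m)\|-\Lambda_m)-Lt^2/2\le\delta_m$. Hence $\|\nabla f(x_m)\|\le\Lambda_m+\sqrt{2L\delta_m}=\epsilon$. ∎

### B. Proof of Theorem 2

Write $G_j=f+\psi_j$.

*Stage guarantee.* We show by induction that $G_j(x_j)-\inf G_j\le\delta_j$. This holds for $j=0$. Lemma 1 gives $U\ge f$, so each move in stage $j$ decreases $G_{j-1}$ by at least $\delta_j/2$. The stage therefore has at most $2B+1$ rounds.

Consider its last round. Let $u$ lie in the ellipsoid, and write $u-x_j=te_j+w$ with $w\perp e_j$. Then
$$|t|\le\sqrt{2\delta_{j-1}/(K^2\lambda_j)}=\delta_j\sqrt B/(2K\sigma).$$
Some probe is therefore within $\delta_j/(8\sigma)+\|w\|$ of $u$. Lemma 1 and Young's inequality yield
$$U(u)\le f(u)+\frac{\delta_j}4+2\sigma\|w\|\le f(u)+\frac{\delta_j}2+\frac{\lambda_j}2\|w\|^2 .$$
The last term is at most $Q_j(u-x_j)$. The stopping rule now implies
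$$G_{j-1}(u)+Q_j(u-x_j)\ge G_{j-1}(x_j)-\delta_j .$$
This also holds outside the ellipsoid, because $G_{j-1}(x_j)-\inf G_{j-1}\le\delta_{j-1}$. Consequently,
$$G_j(u)\ge G_j(x_j)-\delta_j+Q_j(u-x_j)\quad\text{for all }u,\tag{5}$$
which completes the induction.

*Location of the returned point.* The values $G_j(x_j)$ are nonincreasing, and $G_j\le G_m$ pointwise. Thus $G_j(x_m)\le G_j(x_j)$, and (5) gives $Q_j(x_m-x_j)\le\delta_j$. Set $v_j=2A_j(x_m-x_j)$. Since $2\lambda_j\delta_j=16\sigma^2$,
$$\|v_j\|\le8\sigma,\qquad|e_j^\top v_j|\le8K\sigma,\qquad\|x_m-x_j\|\le\frac{4\sigma}{K\lambda_j}.\tag{6}$$

*Near orthogonality.* Let $s_j=\nabla\psi_j(x_m)=\sum_{i\le j}v_i$, with $s_0=0$. For $j\ge2$,
$$s_{j-1}=\nabla\psi_{j-1}(x_{j-1})+v_{j-1}+2\sum_{i\le j-2}A_i(x_m-x_{j-1}).$$
The first term is parallel to $e_j$. Since $\sum_{i\le j-2}\lambda_i\le\lambda_{j-1}/(B-1)$, (6) bounds the last term by $8\sigma/(K(B-1))\le8\sigma$. The component of $s_{j-1}$ orthogonal to $e_j$ therefore has norm at most $16\sigma$.

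If $\|s_{j-1}\|\le\epsilon/2$, it follows that
$$\|s_j\|^2-\|s_{j-1}\|^2\le2\Big(\frac\epsilon2\cdot8K\sigma+16\sigma\cdot8\sigma\Big)+64\sigma^2=328\sigma^2 .$$
The same bound holds for $j=1$. Because $328m\sigma^2\le\epsilon^2/4$, induction gives $\|s_m\|\le\epsilon/2$.

*Accuracy and count.* The function $G_m$ is $(L+4\lambda_m)$-smooth, and its gap at $x_m$ is at most $\delta_m$. Hence
$$\|\nabla G_m(x_m)\|^2\le2(L+4\lambda_m)\delta_m\le\epsilon^2/16+64\sigma^2\le\epsilon^2/4 .$$
Since $\nabla f(x_m)=\nabla G_m(x_m)-s_m$, the controller succeeds.

Each round uses at most $5\sqrt B/K$ actuations, so the total is at most $15mB^{3/2}/K$. The stated bound follows from $1/(3200K^2)\le m\le1/(1600K^2)$ and $B\le(2/K)(32N)^{1/m}$. ∎

### C. Proof of Lemma 2

*Range.* We have $0\le\chi\le4$, $0\le\gamma\le0.4$, and $\alpha+\beta\le1$. By admissibility and induction, the children of a gate of radius $R$ have values in $[0,400R]$, and the gate has a value in $[0,4000R]$.

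*Gradient of $V$.* Fix $x$ and follow a path from the root. Go left if $\alpha>0$, go right if $\beta>0$, and stop if both vanish. The two coefficients are never both positive. Where a coefficient vanishes, its derivative vanishes too, because it is smooth and nonnegative.

Let $\xi_i$ be the unit vector in the register of gate $i$ that points from its current content toward $R_ia_i$. If $X$ is the value of the selected child, the gradient of (2) is
$$\cos\vartheta(\rho_i)\,\nabla X+\kappa_i\sin\vartheta(\rho_i)\,\xi_i,\qquad\kappa_i=8001+\vartheta'(\rho_i)X/R_i\in[1,16001].$$
At a stopping gate, the same formula holds with $\kappa_i=8001$.

Let $w_i$ be the product of the cosines strictly above gate $i$, and let $w$ be the product of all cosines on the path. If the path ends at leaf $j\le n$, then
$$\nabla V=\sum_{i\text{ on the path}}w_i\kappa_i\sin\vartheta(\rho_i)\,\xi_i+w\,|\chi'(\rho_j)|\,\xi_j.\tag{7}$$
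For the other endings, the last term is absent. Telescoping gives
$$\sum_iw_i^2\sin^2\vartheta(\rho_i)+w^2=1.\tag{8}$$
Gates on a path use different registers, so their vectors $\xi_i$ are orthogonal. Thus $\|\nabla V\|\le16002$. The same bound holds for every subtree.

Suppose $x$ does not hit $a_n$ and every register satisfies $\|z\|\le2R$. The path cannot end at leaf $n+1$. If it stops at a gate, then $w=0$. If it ends at leaf $j$, it turned left at gate $j$, so $0.4<\rho_j\le3$ and $|\chi'(\rho_j)|=1$. All coefficients in (7) are nonnegative, so (8) gives $\|\nabla V\|\ge1$ in both cases.

*Gradient of $F$.* The function $\Omega$ is 2-smooth. Its gradient points away from the projection onto $\mathcal B$ and has norm $\min\{2\operatorname{dist}(x,\mathcal B),1\}$. It is nonzero only in registers with $\|z\|>1.5R$, where it is a positive multiple of $z$.

In such a register, $z^\top\xi_i<0$. Hence (7) gives $\nabla\Omega^\top\nabla V\le0$, and so $\|\nabla F\|\ge\max\{\|\nabla\Omega\|,\|\nabla V\|\}$. If some register has $\|z\|>2R$, then $\|\nabla\Omega\|=1$. This proves the lower bound in all cases.

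*Smoothness.* Near any point, at most one child of a gate contributes to (2). The radial profiles have first derivatives $O(1/R)$ and second derivatives $O(1/R^2)$ in the register. The child has value $O(R)$ and gradient $O(1)$. Each gate therefore adds $O(1/R)$ to the Hessian bound of its children. Leaves have bounded Hessians, and the reciprocal radii along a path sum to at most 2. ∎

### D. Proof of Lemma 3

Since $\alpha^++\beta^+\le1$, every slot of a report has norm at most one. A gate of height $l$ therefore adds at most $C\sqrt l\,10^{-l}$ to the Lipschitz bound of its children. These increments are summable.

We prove by induction on subtrees that reports at distance less than $1/2$ imply equal values. At a leaf $j\le n$, the two keys must agree. At leaf $n+1$, both values are zero.

Consider a gate of height $l$, with keys $a,a'$ and distances $\rho,\rho'$. Suppose $\rho\le0.5$. Slot $l$ contains $a$ in one report and $ta'$ in the other, for some $t\in[0,1]$. Distinct keys would give $\|a-ta'\|^2\ge1-t/2+t^2\ge15/16$. Thus $a=a'$ and $\rho=\rho'$. The case $\rho'\le0.5$ is symmetric. If both distances exceed $0.5$, both assignments have $\alpha=1$ and $\beta=\gamma=0$.

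In every case the coefficients in (2) agree. If $\alpha=\beta=0$, the values are equal. Otherwise both assignments select the same child. Its report has coefficient one, and the other report has coefficient zero. The slots below $l$ therefore contain exactly the selected reports, and the induction hypothesis applies. ∎

### E. Proof of Lemma 4

Define
$$\Phi_0(u,y)=\min_d\big\{f_d(u)+2M(\|y-h_d(u)\|-1/8)_+\big\}.$$
This function is globally Lipschitz, with constant $2M$ in $y$.

Suppose $\|y-h_d(u)\|\le1/8$ and $f_{d'}(u)\ne f_d(u)$. By (3),
$$\|y-h_{d'}(u)\|-1/8\ge\tfrac12\|h_d(u)-h_{d'}(u)\|,$$
so the term indexed by $d'$ is at least $f_d(u)$. Hence $\Phi_0(u,y)=f_d(u)$ throughout this tube.

Choose a smooth $[0,1]$-valued function $b$ that equals one near zero and vanishes on $[0.1,\infty)$. Put
$$\zeta(u,y)=1-\prod_d\big(1-b(\|y-h_d(u)\|)\big).$$
Its gradient in $y$ is bounded. Let $\Phi_\eta$ be a mollification of $\Phi_0$ at scale $\eta$, and set $\Phi=\zeta\Phi_0+(1-\zeta)\Phi_\eta$.

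The support of $\zeta$ lies in the open tubes, so $\Phi$ is continuously differentiable. It equals $f_d$ on the graph of $h_d$. Finally,
$$\|\nabla_y\Phi\|\le2M+\sup\|\nabla_y\zeta\|\,\sup|\Phi_0-\Phi_\eta|\le3M$$
for sufficiently small $\eta$. ∎

### F. Proof of Theorem 3

We build two families with $\hat h=0$. Each consists of $m$ trees with $n$ gates, and we take $J=3mn^2$. The first key of each tree is fixed. The disturbance $d$ lists the remaining keys.

*First family.* Take $m$ copies of $\mathcal T_{2S}$ on separate input blocks $u_1,\dots,u_m$. Let $D=4000\cdot100^S$ and $r_s=(4D)^{s-1}$. Define
$$f_d(u)=\sum_{s=1}^mr_sF_s(u_s/r_s),\qquad h_d(u)=\big(r_sV_s(u_s/r_s),\ r_sZ_s(u_s/r_s)\big)_{s=1}^m .$$
The Hessian of $f_d$, where it exists, and the Jacobian of $h_d$ are block diagonal. By Lemmas 2 and 3, $f_d$ is $C$-smooth and $C\sqrt m$-Lipschitz, and $h_d$ is $C$-Lipschitz. The initial gap is at most $(4D)^m$.

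Suppose $f_d(u)\ne f_{d'}(u)$. Let $s$ be the largest index with $V_s\ne V_s'$, and write $E=\|h_d(u)-h_{d'}(u)\|$. Lemma 3 gives $E\ge r_s/2\ge1/2$. Moreover,
$$|f_d(u)-f_{d'}(u)|\le r_s|V_s-V_s'|+D\sum_{i<s}r_i\le E+r_s/2\le2E .$$
Lemma 4 applies with $M=2$. The product $M_\Phi\bar\epsilon$ is therefore at most a universal constant, independently of $m$.

*Second family.* Take $m=1$ and $0<\lambda\le1/10$. Gate $j$ has leaf $j$ as its left child and gate $j+1$ as its right child. The right child of gate $n$ is leaf $n+1$. With radii $R_j=\lambda^{-(n-j)}$, the tree is admissible. Set
$$f_d=F,\qquad h_d=\Big(R_ja_j\prod_{i<j}\beta^+(\rho_i)\Big)_{j=2}^n .$$
The Jacobian block from register $i$ to output $j>i$ has norm at most $C\lambda^{j-i}$, and the other blocks vanish. Summing over rows and columns shows that $h_d$ is $C\lambda$-Lipschitz. The initial gap is at most $4000\lambda^{-(n-1)}$.

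Let $j$ be the first index at which two assignments differ. If their objective values differ at $u$, then $\beta(\rho_i)>0$, and hence $\beta^+(\rho_i)=1$, for all $i<j$. Their outputs then differ by at least $R_j\ge1$, while their values differ by at most $4000R_j$. Lemma 4 applies with $M=4000$, giving $M_\Phi\bar\epsilon\le C\lambda$.

*Information available to the controller.* Suppose $u$ hits no key of index at least $j$ in any tree. Near $u$, each gate $i\ge j$ passes on its left value unchanged, and in the first family also its left report. This removes every leaf $i>j$, because that leaf lies in the right subtree of gate $i-1$. In the second family, all output blocks beyond $j$ vanish. In both families, $h_d$ therefore agrees near $u$ with a map $h^{(j)}$ determined by the keys of index at most $j$.

Draw all keys other than the first independently and uniformly from $\mathcal A$. Fix the random seed of a controller that makes at most $n-2$ actuations. Simulate it by answering its $k$th actuation with the value and Jacobian of $h^{(k+1)}$.

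The $k$th point of this run, whether actuated or returned, depends only on keys of index at most $k$. It hits any specified later key with probability at most $1/J$. A union bound shows that no such hit occurs with probability at least $1-mn^2/J=2/3$.

On this event, the simulated and actual runs coincide, and the returned point misses key $n$ in every tree. By Lemma 2, its gradient has norm at least $\sqrt m$. Averaging over seeds, there is a fixed disturbance for which this happens with probability at least $2/3$.

*Scaling.* Suppose a family has smoothness $L_0$, gap $\Delta_0$, and error product $\sigma_0$. Replace $h_d(u)$ by $h_d(u/r)$ and $\Phi(u,y)$ by $a\Phi(u/r,y)$, where
$$a/r=2\epsilon/\sqrt m,\qquad aL_0/r^2=L .$$
The gradient lower bound becomes $2\epsilon$, and the objective is $C\epsilon$-Lipschitz. The new error product is at most $\sigma$ and the new gap is at most $\Delta$ whenever
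$$K\ge2\sigma_0/\sqrt m,\qquad N\ge4L_0\Delta_0/m.\tag{9}$$
Rescaling the output gives the prescribed factors $M_\Phi$ and $\bar\epsilon$. Unused coordinates give larger dimensions. For a prescribed $\hat H$, add $\hat H^\top u$ to the plant and subtract it from $y$ inside the cost. Thus (9) implies $T^*\ge n-1$.

*Parameters.* In the first family, take $m=\lceil(2\sigma_0/K)^2\rceil\le C/K^2$. Condition (9) holds if $(C_1100^S)^m\le N$, for a universal $C_1\ge1$. Choose the largest such integer $S$. If $S\ge1$, then $100<2^7$ gives
$$n=2^{S+1}-2\ge cN^{1/(7m)}\ge cN^{cK^2}.$$
Here $Sm\le\log N$ and $\nu=O(\log N)$, so both dimensions are $O(Sm\nu)=O(\log^2N)$. If $S<1$, then $N^{1/m}\le C$, and the first bound is trivial for small enough $c$.

In the second family, take $\lambda=K/C_2$ for a sufficiently large universal $C_2$. Choose the largest integer $n$ allowed by (9). If $n\ge2$, then $n\ge c\log N/\log(2/K)$, and both dimensions are at most $n\nu=O(\log^2N)$. Otherwise $\log N/\log(2/K)\le C$, and the second bound is trivial. ∎

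### G. Proofs of the Corollaries

For Corollary 1, let $\ell=\log N/\log(1/K)$. The assumption $K\ge N^{-c}$ makes $\ell$ at least a large universal constant. Theorem 3 then gives both $\log T^*\ge\frac12\log\ell$ and $\log T^*\ge cK^2\log N-C$. Together they prove the lower bound.

For the upper bound, let $m=\lceil\log(32N)/\log(1/K)\rceil\le\ell+2$. If $mK\le1/4$, Theorem 1 gives $T^*\le9m^2$. Otherwise $1/K<4m$, and Theorem 2 gives $T^*\le(4m)^5(32N)^{4800K^2}$. Taking logarithms proves the claim.

For Corollary 2, set $K^2=t\log T/\log W$ for a constant $t>0$. Then $N=K^2W$. If $t$ is sufficiently small, Theorem 2 uses at most $O(\log^{5/2}W)\sqrt T$ actuations. This is at most $T$ in the stated range.

If $t$ is sufficiently large, a small enough exponent in $T\le W^c$ ensures $K\le1$. For large $W$, we also have $\sqrt W\le N\le W$. Theorem 3 then gives $T^*+1\ge cT^{ct/2}>T+1$. The two choices of $t$ bound $\epsilon_T^2$ from above and below by constant multiples of $\sigma^2\log W/\log T$. ∎
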